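# EIGENMODES OF OVERLAPPING OPTIMIZED SCHWARZ METHODS WITH CROSS POINTS IN RECTANGULAR DOMAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iteration operator of the synchronous optimized Schwarz method for Poisson's equation is studied at the continuous level, for any constant Robin parameter $\alpha>0$. The domain is a box in $\mathbb R^d$, $d\ge2$, covered by a grid of congruent cubes, at least two per direction, whose common overlap is positive and less than half their side. Two questions are answered in terms of one piecewise linear function $\omega$, the relative depth in the overlap summed over the coordinate directions. First, the eigenvalues obey a Weyl law with coefficient proportional to $\int|\nabla\omega|^d$. For $d\ge3$, this exceeds the prediction of Fourier analysis on the individual faces. Second, with nearly equal eigenvalues grouped, the eigenmode expansion of the $n$th error converges to it where $\omega<n$. At almost every point where $\omega>n$, it diverges for some smooth initial error. Thus the expansion is valid throughout the subdomains from the $d$th iteration on, and in general not before.

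**Key words.** optimized Schwarz methods, cross points, infinite-dimensional operator, Weyl law, eigenfunction expansion

**AMS subject classifications.** 65N55, 35P10, 35P20

**1. Introduction.** We want to know what replaces the Fourier analysis of Schwarz methods when the decomposition has cross points. For strips, each transverse frequency evolves under its own finite matrix; see, e.g., [2, 3]. The error is then a sum of independent modes, and one can count the modes that decay more slowly than a given factor. That count is the dimension of a spectral coarse space containing them [4].

Garay, Magoulès, and Szyld [7] represent the Robin iteration on overlapping squares by an infinite matrix $\hat T$ acting on generalized Fourier coefficients, and they observe that cross points couple the frequencies. Their synchronous convergence theorem assumes that the truncations of $\hat T$ have full sets of eigenvectors and eigenvalues with algebraic decay, the latter being supported by computations. Its proof expands the first error in eigenvectors. This suggests the question studied here. *How many eigenmodes does the untruncated operator have, and is the error really their sum?*

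The closest earlier work is by Cuvelier, Gander, and Halpern [5], who computed eigenmodes by separation of variables on a $2\times2$ decomposition and used them to design coarse spaces. The study of the continuous Robin–Schwarz operator was continued with Bennequin in [1]. We know of no earlier counting law or expansion theorem for overlapping decompositions with cross points.

Our contribution is an answer for any number of subdomains and in any dimension, under the assumptions (2.1) below. Theorem 4.1 is a Weyl law with a remainder estimate. It also shows that the cross points create a family of eigenvalues, infinitely many of them nonreal, which are asymptotically independent of the overlap, the subdomain size, and the Robin parameter. Theorem 5.1 locates the region where the expansion converges. For the first error in an interior square, that region is the octagon left after the four corners are cut off.

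Separation of variables, as in [5], is our starting point. The contour integration of the resolvent follows the classical approach of Birkhoff and Keldysh, and multiplicities are counted through principal parts as in [8]. An eigenfunction expansion that becomes valid only after a positive time is known for the non-self-adjoint harmonic oscillator [6]. The longer proofs are collected in four appendices.

**2. Formulation of the problem.** Consider Poisson's equation with Dirichlet conditions in a box $\Omega\subset\mathbb R^d$. The box is covered by $p_1\times\dots\times p_d$ open cubes of side $H$, and adjacent cubes share a layer of width $2\gamma$. Throughout,

$$d\ge2,\qquad p_j\ge2,\qquad 0<4\gamma<H,\qquad \alpha>0. \tag{2.1}$$

We choose the unit of length so that $2\gamma=1$. Positive constants $c,C$ may depend on these parameters and on the iteration index $n$.

In one direction, we have $p$ intervals $I_l=(l-1)(H-1)+(0,H)$. A function $v$ on their disjoint union $\mathbb I$ has one component on each interval. Each of the $2(p-1)$ artificial endpoints $e$ is an endpoint of one interval, its owner, and an interior point of one other, its neighbor. With $\partial_e$ the derivative pointing out of the owner, let

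$$(\mathcal Bv)_e=(\partial_e+\alpha)v_{\rm owner}(e),\qquad(\mathcal Nv)_e=(\partial_e+\alpha)v_{\rm neighbor}(e).$$

The *core* $K_l$ is the interior of the part of $I_l$ covered by no other interval.

The disjoint union of the cubes is $\mathbb O=\mathbb I_1\times\dots\times\mathbb I_d$. On $\mathbb O$, the symbols $\mathcal B,\mathcal N$ collect these traces in all directions. Zero Dirichlet conditions on the physical boundary are always understood. We define

$$\omega(x)=\sum_{j=1}^d\omega_j(x_j),\qquad \omega_j(x_j)=\frac{\operatorname{dist}(x_j,K_l)}{2\gamma}\quad\text{for }x_j\in I_l .$$

Thus $0\le\omega<d$ on $\mathbb O$, and $\omega$ tends to $d$ at the cube corners inside $\Omega$.

The errors of the iteration [7, (2.2)] satisfy $\Delta\eta_{n+1}=0$ and $\mathcal B\eta_{n+1}=\mathcal N\eta_n$. We assume that $\eta_0$ is $C^1$ on each closed cube, so that $h=\mathcal N\eta_0$ is bounded. For $g\in L^2$ on the artificial faces, let $\mathcal Hg\in H^1(\mathbb O)$ be the harmonic function with Robin data $g$. Then

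$$\eta_n=\mathcal HT^{n-1}h\quad(n\ge1),\qquad T=\mathcal N\mathcal H .$$

For $d=2$, the matrix $\hat T$ of [7] represents $T$ in a rescaled orthogonal basis. The following lemma is proved in Appendix A.

**Lemma 2.1.** *The operator $T$ is bounded on $L^2$, and $T^{d+1}$ is compact.*

Hence $I-zT$ is Fredholm of index zero, and the nonzero spectrum of $T$ consists of isolated eigenvalues of finite algebraic multiplicity. We always count with this multiplicity. If $P_\lambda$ is the Riesz projection at $\lambda\neq0$, the corresponding *component* of the error is

$$\eta_{n,\lambda}=\mathcal HT^{n-1}P_\lambda h .$$

**3. Recasting the iteration as a boundary value problem.** The meromorphic function $\hat\eta(z)=\mathcal H(I-zT)^{-1}h$ equals $\sum_{n\ge1}z^{n-1}\eta_n$ near zero and satisfies

$$\Delta\hat\eta=0,\qquad(\mathcal B-z\mathcal N)\hat\eta=h,\qquad \eta_{n,\lambda}=-\operatorname{Res}_{z=1/\lambda}z^{-n}\hat\eta . \tag{3.1}$$

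This problem separates into the one-dimensional problems

$$sv-v''=f\ \text{ on }\mathbb I,\qquad(\mathcal B-z\mathcal N)v=g .$$

We write their solution as $v=E(s)g+G(s)f$. Thus $G$ is the resolvent of $A_z=d^2/dx^2$ with the conditions $\mathcal Bv=z\mathcal Nv$. We use the notation

$$z=e^w,\quad\sigma=\operatorname{Re}w,\quad s=\kappa^2,\quad a=\operatorname{Re}\kappa\ge0,\quad\langle\kappa\rangle=1+|\kappa| .$$

The *core operator* is $d^2/dx^2$ on the cores with $\mathcal Nv=0$. It is a self-adjoint Sturm–Liouville operator, and the $k$th eigenvalue on $K_l$ has $|\kappa|=\pi k/|K_l|+O(1)$. Let $Z$ be the set of all square roots of its eigenvalues. Fix $\epsilon\in(0,1/2)$ such that no two $\epsilon$-discs about points of $Z$ are tangent and the components of their union have diameter at most one.

The components of $\{\kappa^2:\operatorname{dist}(\kappa,Z)<\epsilon\}$ are called *core cells*. The sets

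$$U_m(w)=\{\kappa^2:|\kappa-w-i\pi m|<\epsilon\},\qquad m\in\mathbb Z,$$

are called *overlap cells*.

**Lemma 3.1.** *There is $\sigma_0\geq1$ such that, for $\sigma\ge\sigma_0$, the cells are disjoint and contain the spectrum of $A_z$. Outside the cells,*

$$|E(s)g(x)|\le\frac{Ce^{\min(a,\sigma)\omega(x)-\sigma}}{\langle\kappa\rangle}|g|,\qquad |G(s)f(x)|\le\frac{Ce^{\min(a,\sigma)\omega(x)}}{\langle\kappa\rangle(1+a)}\|f\|_\infty, \tag{3.2}$$

*where $\omega$ is the one-dimensional depth. A core cell contains as many eigenvalues of $A_z$ as of the core operator. The cell $U_m(w)$ contains $p-1$ eigenvalues, and they satisfy $\kappa=w+i\pi m+O(1/\sigma)$.*

The proof is given in Appendix B. From now on, $\sigma>\sigma_0$.

A *label* $\mathbf U=(U_1,\dots,U_d)$ is a choice of one cell in each direction. Let $X_{\mathbf U}$ be the tensor product of the corresponding spectral subspaces. Its dimension is uniformly bounded, it depends holomorphically on $w$, and its elements are smooth and satisfy $\mathcal Bv=z\mathcal Nv$. The Laplacian restricts to a map $\Delta_{\mathbf U}$ on $X_{\mathbf U}$ whose eigenvalues are the sums $s_1+\dots+s_d$ of one-dimensional eigenvalues $s_j\in U_j$. Put

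$$F_{\mathbf U}(w)=\det\Delta_{\mathbf U}.$$

Let $h_j$ be the part of $h$ on the faces normal to direction $j$. For $\psi$ holomorphic near $\bar U_1+\dots+\bar U_d$, define

$$\Phi_{\mathbf U}[\psi]=\frac1{(2\pi i)^d}\oint_{\partial U_1}\!\!\cdots\oint_{\partial U_d}\psi\Big(\sum_j s_j\Big)\sum_j\big(G_1(s_1)\otimes\cdots\otimes E_j(s_j)\otimes\cdots\otimes G_d(s_d)\big)h_j\,d\mathbf s .$$

Since $E(s)=E(s')+(s'-s)G(s)E(s')$, the polar coefficients of $E$, like those of $G$, take values in the spectral subspaces. Therefore $\Phi_{\mathbf U}[\psi]\in X_{\mathbf U}$. The differential equation gives $\Delta\Phi_{\mathbf U}[\psi]=\Phi_{\mathbf U}[s\psi]$.

Let $Y_{\mathbf U}(t)=\Phi_{\mathbf U}[e^{ts}]$. By the Cayley–Hamilton theorem,

$$\Delta_{\mathbf U}^{-1}Y_{\mathbf U}(t)=\frac{\Phi_{\mathbf U}[q_{\mathbf U}e^{ts}]}{F_{\mathbf U}},\qquad q_{\mathbf U}(s)=\frac{F_{\mathbf U}-\det(\Delta_{\mathbf U}-s)}s . \tag{3.3}$$

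On the product of the closed cells,

$$\Big|q_{\mathbf U}\Big(\sum s_j\Big)\Big|\le C\Big(\sum\langle\kappa_j\rangle\Big)^C,\qquad \operatorname{Re}\sum s_j\le C\sigma^2-\sum|\kappa_j|^2 . \tag{3.4}$$

Only $O(1+r)$ cells meet $|\kappa|\le r$, so $Y(t)=\sum_{\mathbf U}Y_{\mathbf U}(t)$ converges for $t>0$. We also record that

$$\Delta_{\mathbf U}^{-1}Y_{\mathbf U}(\tau)=\Delta_{\mathbf U}^{-1}Y_{\mathbf U}(0)+\int_0^\tau Y_{\mathbf U}(t)\,dt . \tag{3.5}$$

**Lemma 3.2.** *For $0<t\le\sigma^{-2}$, we have $|Y(t)(x)|\le Ct^{-1/2}e^{\sigma(\omega(x)-1)}\|h\|_\infty$. If no $F_{\mathbf U}(w)$ vanishes, then $I-zT$ is invertible and, for every bounded $h$ and every $\tau>0$,*

$$\hat\eta(z)=\int_0^\tau Y(t)\,dt-\sum_{\mathbf U}\Delta_{\mathbf U}^{-1}Y_{\mathbf U}(\tau). \tag{3.6}$$

The proof is given in Appendix C. We next show that the determinants account for the small nonzero eigenvalues of $T$, including any Jordan chains.

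**Lemma 3.3.** *If $\operatorname{Re}w_0>\sigma_0$, the multiplicity of $e^{-w_0}$ as an eigenvalue of $T$ is $\sum_{\mathbf U}\operatorname{ord}_{w_0}F_{\mathbf U}$.*

*Proof.* If $v$ is a null vector of $\Delta_{\mathbf U}$, then $\mathcal Bv$ is an eigenvector of $T$ for $e^{-w}$. By Lemma 2.1, no $F_{\mathbf U}$ vanishes identically. By (3.4), only finitely many vanish near $w_0$.

Let $\mathcal M$ be the space of principal parts at $z_0=e^{w_0}$ of the functions $\mathcal H(I-zT)^{-1}h(z)$, with $h(z)$ holomorphic. The Jordan form of $T$ on its root space and the injectivity of $\mathcal H$ show that $\dim\mathcal M$ is the multiplicity. They also show that $z$-independent data $h$ produce all of $\mathcal M$. By density, bounded ones suffice.

Let $\mathcal M'$ be the space of principal parts of finite sums $v=\sum\Delta_{\mathbf U}^{-1}y_{\mathbf U}(z)$, with $y_{\mathbf U}(z)\in X_{\mathbf U}$ holomorphic. The spaces $X_{\mathbf U}$ are linearly independent and have local holomorphic bases. The local Smith form therefore gives $\dim\mathcal M'=\sum\operatorname{ord}_{w_0}F_{\mathbf U}$.

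Formula (3.6) gives $\mathcal M\subset\mathcal M'$. Conversely, given such a $v$, solve $\Delta v^0=\sum y_{\mathbf U}$ with $\mathcal Bv^0=0$. Expansion in product eigenfunctions shows that $v^0$ is holomorphic with values in $H^2(\mathbb O)$. The function $v-v^0$ is harmonic and equals $\mathcal H(I-zT)^{-1}(z\mathcal Nv^0)$. Hence $\mathcal M'\subset\mathcal M$. ∎

**4. Distribution of the eigenvalues.** Let $N(S)$ be the number of eigenvalues of $T$ with $|\lambda|\ge e^{-S}$, and let $B^{d-1}$ be the unit ball of $\mathbb R^{d-1}$.

**Theorem 4.1.** *Assume (2.1).*

1. *As $S\to\infty$,*

$$N(S)=\frac{|B^{d-1}|}{(2\pi)^{d-1}}\,S^{d-1}\int_{\mathbb O}|\nabla\omega|^d\,dx+O(S^{d-2}). \tag{4.1}$$

2. *For $m\in\mathbb Z^d$, let $\bar m$ be the mean of its entries, and let $\rho=\pi\big(\frac1d\sum_j(m_j-\bar m)^2\big)^{1/2}$. Each class of $m$ modulo $(2,\dots,2)$ with $\rho$ sufficiently large contributes $\prod_j(p_j-1)$ eigenvalues, as many as there are cross points, of the form*

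$$\lambda=e^{i\pi\bar m-\rho}\big(1+O(1/\rho)\big).$$

*Proof.* For a label $\mathbf U$, let $J$ be the set of directions with overlap cells $U_{m_j}$. For $j\notin J$, let $k_j$ be the minimum of $|\kappa|$ on $\bar U_j$.

Suppose first that $J=\emptyset$. For all but finitely many such labels, $\operatorname{Re}\sum s_j\le-1$ on the cells, so $|F_{\mathbf U}|\ge1$. Call the remaining ones *exceptional*. Dividing the boundary condition by $z$ shows that $G$ and $zE$ are holomorphic in $1/z$, including at $1/z=0$, on the boundary of a core cell. The same is then true of $F_{\mathbf U}$, which is not identically zero. After increasing $\sigma_0$, no label with $J=\emptyset$ has a zero.

For $J\ne\emptyset$, let $\bar m$ be the mean of the $m_j$, and define $\rho\ge0$ and $w_{\mathbf U}$ by

$$|J|\rho^2=\pi^2\sum_{j\in J}(m_j-\bar m)^2+\sum_{j\notin J}k_j^2,\qquad w_{\mathbf U}=\rho-i\pi\bar m . \tag{4.2}$$

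With $\zeta=w+i\pi\bar m$, we have $\sum s_j=|J|(\zeta^2-\rho^2)+O(1+|\zeta|+\rho)$ on the closed cells. Since $|\zeta+\rho|\ge\max(1,|\zeta|,\rho)$, there is a fixed $R\ge2$ such that

$$\sum s_j=|J|(\zeta+\rho)(w-w_{\mathbf U}+\vartheta),\qquad|\vartheta|\le R/2 . \tag{4.3}$$

Thus $|F_{\mathbf U}|\ge1$ outside the disc $|w-w_{\mathbf U}|<R$. If $\rho>\sigma_0+R$, the disc contains exactly $\dim X_{\mathbf U}$ zeros. This follows from the argument principle, because the product of the factors $1+\vartheta/(w-w_{\mathbf U})$ has a continuous logarithm on the circle.

Replacing $w$ by $w+2\pi i$ amounts to adding $2$ to every $m_j$. We therefore take one label from each class under this shift. By Lemma 3.3, up to a bounded error, $N(S)$ lies between the sums of $\dim X_{\mathbf U}$ over the classes with $\rho\le S-R$ and with $\rho\le S+R$.

For fixed $J$, this is a count of points in a ball of radius $|J|^{1/2}S+O(1)$ in $\mathbb R^{d-1}$. The vectors $(m_j-\bar m)$ form a lattice of covolume $|J|^{-1/2}$, and each comes from two classes. The $k_j$, with multiplicity, lie within bounded distance of arithmetic progressions of total density $\ell_j/\pi$ on the half-line, where $\ell_j$ is the total length of the cores. With error $O(S^{d-2})$, the count is

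$$|B^{d-1}|\big(|J|^{1/2}S\big)^{d-1}\frac{2|J|^{1/2}}{\pi^{|J|-1}}\prod_{j\in J}(p_j-1)\prod_{j\notin J}\frac{\ell_j}{2\pi}
=\frac{|B^{d-1}|S^{d-1}}{(2\pi)^{d-1}}\,|J|^{d/2}\prod_{j\in J}2(p_j-1)\prod_{j\notin J}\ell_j .$$

The last two products give the volume of the part of $\mathbb O$ where $\omega_j>0$ exactly for $j\in J$. There, $|\nabla\omega|^2=|J|$. Summing over $J$ proves (4.1).

If $J=\{1,\dots,d\}$ and $w$ is a zero, Lemma 3.1 gives $s_j=(w+i\pi m_j)^2+O(1)$ for the eigenvalues. Hence $\zeta^2-\rho^2=O(1)$ and $w=w_{\mathbf U}+O(1/\rho)$. This proves part 2. ∎

We make two remarks. For $p\times q$ squares and $\bar\gamma=\gamma/H$, formula (4.1) says that the eigenvalues, ordered by decreasing modulus, satisfy

$$c\le|\lambda_k|\exp\Big(\frac{\pi\bar\gamma k}{2pq-p-q}\Big)\le C .$$

The decay examined in [7, Figure 4.2] is thus exponential for the untruncated operator. The cross-point eigenvalues are $\pm i^ke^{-k\pi/2}(1+O(1/k))$.

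Next, applying the two-subdomain factor $e^{-2\gamma|\xi|}$ to the frequencies $\xi$ of each face would predict (4.1) with $\sum_j|\partial_j\omega|^d$ in place of $|\nabla\omega|^d$. That prediction is right for $d=2$ and too small for every $d\ge3$. For $2\times2\times2$ cubes with $\bar\gamma=0.1$, the ratio of the true coefficient to the predicted one is $(48+24\sqrt2+3\sqrt3)/75\approx1.16$.

**5. Convergence of the eigenmode expansion.** Since $T$ may have nearly multiple eigenvalues, we group these. Link two nonzero eigenvalues $\lambda,\lambda'$ if

$$|\lambda'/\lambda-1|\le\big(2+\big|\log|\lambda|\big|\big)^{-d},$$

and call the resulting connected components *clusters*. For a cluster $\Lambda$, let $\eta_{n,\Lambda}=\sum_{\lambda\in\Lambda}\eta_{n,\lambda}$.

We call $\alpha$ *resonant* if some product of cores carries a nonzero harmonic function $v$ with outward derivative $\alpha v$ on its artificial sides and $v=0$ on its physical sides. These Steklov eigenvalues form a discrete set.

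**Theorem 5.1.** *Assume (2.1), and let $n\ge1$. The clusters are finite, and the following hold.*

1. *For each initial error that is $C^1$ on the closed cubes, there is a vector $h_0$, independent of $n$ and annihilated by a power of $T$, such that*

$$\eta_n(x)=\mathcal HT^{n-1}h_0(x)+\sum_\Lambda\eta_{n,\Lambda}(x)\qquad\text{whenever }\omega(x)<n . \tag{5.1}$$

*The series converges absolutely and uniformly on $\{\omega\le n'\}$ for every real $n'<n$. If $\alpha$ is not resonant, then $h_0=0$.*

2. *Let $x\in\mathbb O$ satisfy $\omega(x)>n$, with no coordinate equal to an artificial endpoint. Then there is a real $\eta_0\in C_c^\infty(\Omega)$ for which $\sup_\Lambda|\eta_{n,\Lambda}(x)|=\infty$.*

*In particular, the expansion is valid on all of $\mathbb O$ for all such initial errors if and only if $n\ge d$.*

*Proof.* Part 2 is proved in Appendix D. For part 1, let $\operatorname{gap}(w)$ be the smaller of $1$ and the distance from $w$ to $\{w':e^{-w'}\in\operatorname{spec}T\}$. For large $\sigma$ and every nonexceptional label,

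$$|F_{\mathbf U}(w)|\ge c\operatorname{gap}(w)^C . \tag{5.2}$$

We already know that $|F_{\mathbf U}|\ge1$ except in the disc $|w-w_{\mathbf U}|<R$. Inside it, divide $F_{\mathbf U}$ by the linear factors at its boundedly many zeros and apply the minimum modulus principle.

Let $v(z)$ be the sum of $-\Delta_{\mathbf U}^{-1}Y_{\mathbf U}(0)$ over the exceptional labels. It is meromorphic at $z=\infty$, so

$$v(z)=\sum_{k=1}^{n_0}z^{k-1}\nu_k+O(1/z)$$

in $C^2$ of the closed cubes. For these labels, $Y_{\mathbf U}=O(1/z)$. Thus $\Delta v=O(1/z)$ and $(\mathcal B-z\mathcal N)v=0$. Comparing coefficients gives $\Delta\nu_k=0$ and $\mathcal B\nu_{k+1}=\mathcal N\nu_k$, where $\nu_k=0$ for $k>n_0$. With $h_0=\mathcal B\nu_1$, this means $\nu_k=\mathcal HT^{k-1}h_0$ and $T^{n_0}h_0=0$. If $\alpha$ is not resonant, no sum of core eigenvalues, one from each direction, vanishes. In that case $F_{\mathbf U}\ne0$ at $z=\infty$, and all $\nu_k$ are zero.

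Now take $\tau=\sigma^{-2}$ in (3.6). Use (3.5) for the exceptional labels, and (3.2)–(3.4) and (5.2) for the others. The Gaussian sum over the labels is bounded by a power of $\sigma$, and we obtain

$$\Big|\hat\eta(z)(x)-\sum_kz^{k-1}\nu_k(x)\Big|\le C\Big(\frac\sigma{\operatorname{gap}(w)}\Big)^Ce^{\sigma(\omega(x)-1)}\|h\|_\infty . \tag{5.3}$$

By (4.1), only $O(S^{d-2})$ eigenvalues have $-\log|\lambda|\in[S-1,S+2]$. Hence $[S,S+1]$ contains a $\sigma$ with $\operatorname{gap}\ge c\sigma^{2-d}$ on the whole line $\operatorname{Re}w=\sigma$. For large $S$, the corresponding circle separates no linked pair, so the clusters are finite. By the residue theorem and (5.3),

$$\eta_n(x)-\sum_{|\lambda|>e^{-\sigma}}\eta_{n,\lambda}(x)=\frac1{2\pi i}\oint_{|z|=e^\sigma}z^{-n}\hat\eta(z)(x)\,dz=\nu_n(x)+O\big(\sigma^Ce^{-\sigma(n-\omega(x))}\|h\|_\infty\big). \tag{5.4}$$

Finally, surround a cluster with $-\log|\lambda|=\sigma+O(1)$ by the boundary of the union of the discs of radius $\frac13|\lambda|(2+|\log|\lambda||)^{-d}$ about its members. These discs contain no other eigenvalue, and $\operatorname{gap}\ge c\sigma^{-d}$ on the contour. By (3.1) and (5.3), $\eta_{n,\Lambda}(x)$ obeys the same bound as the remainder in (5.4). Together with (4.1), this gives absolute and uniform convergence, and (5.4) identifies the sum. ∎

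Part 2 with $n=1$ shows that the Riesz projections of the clusters are not uniformly bounded. Consequently, $T$ has no Riesz basis of root vectors. For $d=2$, it also shows that the expansion of the first error with bounded coefficients, used for the truncations in [7, Appendix E], has in general no counterpart for $T$. One more iteration restores a convergent expansion.

**6. Conclusion.** For the decompositions (2.1), the function $\omega$ determines both the asymptotic number of eigenmodes of the optimized Schwarz iteration and the region in which they represent the error. The representation holds throughout the subdomains after $d$ iterations, with the truncation bound (5.4), and the number $d$ cannot be lowered. We have not treated the surface $\omega=n$, the cases $\gamma=0$ and $4\gamma\ge H$, or the finite truncations of $\hat T$.

**Appendix A. Proof of Lemma 2.1.** Consider data on one face of one cube, normal to $x_1$, and let $t$ be the distance from that face. As in [7], expand the data as $\sum_mg_m\prod_{j\ge2}\phi_{m_j}(x_j)$ in the normalized one-dimensional eigenfunctions for the homogeneous conditions of the cube. Their frequencies satisfy $ck\le\xi_k\le Ck$, and $|\phi_k|+|\phi_k'|/\xi_k\le C$. In the solution, the $m$th term is multiplied by a function $\psi_m(t)$ with

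$$|\xi_m||\psi_m|+|\psi_m'|\le Ce^{-|\xi_m|t},\qquad \xi_m=(\xi_{m_2},\dots,\xi_{m_d}).$$

Robin traces on parallel planes are bounded by orthogonality. On a plane $x_2=\text{const}$, the squared norm of the trace is at most

$$C\sum_{m_3,\dots,m_d}\ \sum_{k,k'}\frac{|g_{k,m_3,\dots}||g_{k',m_3,\dots}|}{k+k'}\le C\|g\|^2$$

by Hilbert's inequality. Thus $T$ is bounded.

The Green function of a cube is the time integral of a product of one-dimensional heat kernels. It and its first derivatives are therefore bounded away from the diagonal. Partition $\bar\Omega$ into small boxes. Then $T$ differs by a Hilbert–Schmidt operator from the operator $T_0$ that keeps only the blocks between equal or touching boxes.

A nonzero term of $T_0^{d+1}$ requires $d+1$ successive passages from a cube to an adjacent one, with all the receiving faces meeting one small ball. If the boxes are small enough, this ball meets at most one artificial plane in each direction. A passage onto the plane $x_j=e$ changes the $j$th interval from the neighbor of $e$ to its owner, and passages in other directions leave that interval unchanged. Each direction can thus be used only once. Hence $T_0^{d+1}=0$. ∎

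**Appendix B. Proof of Lemma 3.1.** For $s$ outside the core cells, let $V(s)g$ solve $v''=sv$ on $\mathbb I$ with $\mathcal Nv=g$. This problem splits over the intervals.

For an interior core $(0,L)$, write $v=b_0e^{-\kappa t}+b_1e^{-\kappa(L-t)}$ on $(-1,L+1)$. The system for $(b_0,b_1)$ has diagonal entries $\alpha-\kappa$ and off-diagonal entries $(\alpha+\kappa)e^{-\kappa L}$. If $L$ is a physical endpoint, write $v=b_0(e^{-\kappa t}-e^{-\kappa(2L-t)})$, which gives the single coefficient $(\alpha-\kappa)-(\alpha+\kappa)e^{-2\kappa L}$.

After division by $\kappa^2$ or $-\kappa$, the determinants are $1\mp e^{-2\kappa L}+O(1/|\kappa|)$ for $\operatorname{Re}\kappa\ge-1$. By Rouché's theorem, every large zero of the leading term is within $\epsilon/2$ of $Z$. Hence these quotients are bounded away from zero for large $|\kappa|$ outside the core cells. Using compactness for bounded $\kappa$, we get

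$$\langle\kappa\rangle|Vg(x)|+|(Vg)'(x)|\le Ce^{a\omega(x)}|g| . \tag{B.1}$$

Let $M=\mathcal BV$, and let $\Pi$ be the permutation that exchanges the two ends of each overlap. For large $a$ and $x$ outside the core, with $e$ the nearest endpoint of that core, the same formulas give

$$Vg(x)=-\kappa^{-1}e^{\kappa\omega(x)}\big(g_e+O(|g|/a)\big),\qquad M=-e^\kappa\big(\Pi+O(1/a)\big). \tag{B.2}$$

We have $E=V(M-z)^{-1}$. If $a\le\sigma/2$, then $\|M\|\le Ce^{\sigma/2}\le|z|/2$. If $a\ge\sigma/2$, the normal matrix $e^\kappa\Pi+z$ has eigenvalues $e^w\pm e^\kappa$. Outside the overlap cells, their moduli are at least $ce^{\max(a,\sigma)}$, which dominates the error in (B.2). In both cases,

$$\|(M-z)^{-1}\|\le Ce^{-\max(a,\sigma)} .$$

With (B.1) and $\omega\le1$, this proves the bound for $E$.

For $|\kappa|\ge1$, let $G_*$ be convolution with $e^{-\kappa|x|}/(2\kappa)$ on each interval, with odd reflection at a physical endpoint. For $|\kappa|<1$, let $G_*f$ solve $sv-v''=f$ with zero initial values at one end, the physical one if there is one. Then

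$$\langle\kappa\rangle\|G_*f\|_\infty+\|(G_*f)'\|_\infty\le\frac{C\|f\|_\infty}{1+a},\qquad G=G_*-E(\mathcal B-z\mathcal N)G_* . \tag{B.3}$$

This proves the bound for $G$.

The operator $A_z$ is a two-point boundary value problem for a system of $p$ equations. The multiplicity of an eigenvalue is thus its order as a zero of the characteristic determinant [9]. In an overlap cell, we may use the determinant $\det(M-z)$. The error in (B.2) can be deformed to zero without creating a zero on the boundary of the cell. What remains is $(z^2-e^{2\kappa})^{p-1}$, so there are $p-1$ zeros. At each of them, (B.2) gives $e^{w-\kappa}=\pm1+O(1/\sigma)$.

For a core cell, use the condition $(z^{-1}\mathcal B-\mathcal N)v=0$ and move $z^{-1}$ radially to zero. No zero crosses the boundary, and the final determinant is that of the core operator. ∎

**Appendix C. Proof of Lemma 3.2.** For $t>0$, define

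$$\mathsf E(t)=\frac1{2\pi i}\int e^{ts}E(s)\,ds,\qquad\mathsf G(t)=\frac1{2\pi i}\int e^{ts}G(s)\,ds,$$

integrating upward along a parabola $\operatorname{Re}\kappa=a\ge\sigma+1$. By (3.2) and the Gaussian decay of $e^{ts}$, the parabola can be deformed onto the boundaries of the cells. Hence

$$Y(t)=\sum_j\big(\mathsf G_1(t)\otimes\cdots\otimes\mathsf E_j(t)\otimes\cdots\otimes\mathsf G_d(t)\big)h_j .$$

For $t\le\sigma^{-2}$, choose $a=2t^{-1/2}$. Then (3.2) gives

$$|\mathsf E(t)g(x)|\le Ct^{-1/2}e^{\sigma(\omega(x)-1)}|g|,\qquad|\mathsf G(t)f(x)|\le Ce^{\sigma\omega(x)}\|f\|_\infty .$$

The second estimate bounds the $L^1$ norm of a kernel, so these estimates multiply to give the bound for $Y$.

Now fix $z$, and take $h=h_1=g\otimes f_2\otimes\cdots\otimes f_d$. Here each $f_j$ is smooth and vanishes near the endpoints of all intervals and cores. For such functions,

$$G(s)f=s^{-1}f+s^{-1}G(s)f'' . \tag{C.1}$$

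It follows that $\mathsf G(t)f=f+O(t)$ and $\partial_t\mathsf G(t)f=(\mathsf G(t)f)''=\mathsf G(t)f''$. Thus $y(t)=\bigotimes_{j\ge2}\mathsf G_j(t)f_j$ is smooth up to $t=0$ and solves the heat equation with the homogeneous conditions $\mathcal By=z\mathcal Ny$.

Let $W(t)=\frac1{2\pi i}\int e^{ts}E_1(s)g\,ds/s$. Then

$$\partial_tW=W''=\mathsf E_1(t)g,\qquad(\mathcal B-z\mathcal N)W=g,$$

and $\|W\|_\infty=O(t^{1/2})$ and $\|W\|_{C^2}=O(t^{-1/2})$ as $t\to0$. Integration by parts gives

$$\int_0^\tau Y\,dt=W(\tau)\otimes y(\tau)-\int_0^\tau W\otimes\partial_ty\,dt .$$

This function is $C^2$ on the closed cubes. Differentiating the right side in $x_1$ and the left side in the other variables shows that its Laplacian is $Y(\tau)$. The operator $\mathcal B-z\mathcal N$ maps it to $g\otimes y(0)$ in the first direction and to zero in the others.

The series in (3.6) converges in $C^2$ by (3.2), (3.4), and the one-dimensional equations, since all but finitely many of its terms equal $\Phi_{\mathbf U}[e^{\tau s}/s]$. It satisfies the homogeneous conditions and also has Laplacian $Y(\tau)$. The right side $v$ of (3.6) is therefore harmonic, with $(I-zT)\mathcal Bv=h$.

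Such data, taken in all directions, span a dense subspace of $L^2$. Since $I-zT$ is Fredholm of index zero, it is invertible, and (3.6) holds for these data. At a fixed $x\in\mathbb O$, both sides of (3.6) are integrals of $h$ against $L^1$ kernels. The kernels agree on the test functions above, so they are equal, and (3.6) holds for every bounded $h$. ∎

**Appendix D. Proof of part 2 of Theorem 5.1.** Constants may now depend on $x$. Write $\omega_j=\omega_j(x_j)$, $\omega=\omega(x)$, and $J=\{j:\omega_j>0\}$. Since $\omega>1$, we have $|J|\ge2$, and we may assume $1\in J$. For $j\in J$, let $e_j$ be the core endpoint nearest to $x_j$ in its interval, and let $\mathbf e_j$ be the unit vector indexed by $e_j$.

*The initial errors.* For a large integer $b$, put $m_j=b^{d+j}$, $j\in J$. Define $\rho$ and $w_0=\rho-i\pi\bar m$ by (4.2) with all $k_j=0$, and let $\kappa_j^0=w_0+i\pi m_j$. Then

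$$cb^{d+2}\le\rho\le Cb^{2d},\qquad|\kappa_j^0|\le C\rho,\qquad\sum_J\kappa_j^0=|J|\rho,\qquad\sum_J(\kappa_j^0)^2=0 .$$

Fix a small $\varepsilon>0$ with $d\varepsilon<\omega-n$ and $\varepsilon<\min_J\omega_j$. Choose $\phi\in C_c^\infty(0,\varepsilon)$ with integral one, and let $\hat\phi(\beta)=\int e^{-\beta t}\phi(t)\,dt$. We take $\eta_0=f_1\otimes\cdots\otimes f_d$, where:

- $f_1$ is a fixed smooth function supported near $e_1$, with $\mathcal Nf_1=\mathbf e_1$;
- for $j\in J\setminus\{1\}$, $f_j=e^{\kappa_j^0t}\phi(t)$, with $t$ the distance from $e_j$ into the core;
- for $j\notin J$, $f_j$ is a fixed test function in the core containing $x_j$, with $f_j(x_j)=1$.

Then $h=\mathbf e_1\otimes f_2\otimes\cdots\otimes f_d$. The supports lie in a fixed compact subset of $\Omega$, and for every $L$,

$$\|\eta_0\|_{C^L}\le C_L\rho^Le^{d\varepsilon\rho}. \tag{D.1}$$

*A group of clusters.* By (4.1), there is a circle $\mathcal C$ about $w_0$, of radius between $\rho^{-1/2}$ and $2\rho^{-1/2}$, on which $\operatorname{gap}\ge c\rho^{3/2-d}$. For large $b$, it cuts no cluster. Let $Q$ be the sum of $\eta_{n,\Lambda}(x)$ over the $O(\rho^{d-2})$ clusters it encloses. By (3.1), (3.5), and (3.6),

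$$Q=\sum_{\mathbf U}Q_{\mathbf U},\qquad Q_{\mathbf U}=\frac1{2\pi i}\oint_{\mathcal C}e^{-(n-1)w}\Delta_{\mathbf U}^{-1}Y_{\mathbf U}(0)(x)\,dw .$$

The sum runs over the $O(\rho^{d-2})$ labels with a zero inside $\mathcal C$. They satisfy $|w_{\mathbf U}-w_0|\le R+1$, so $|\kappa_j|\le C\rho$ on their cells. We denote their overlap indices by $m_j'$.

*Negligible labels.* Inside $\Phi_{\mathbf U}$, we may discard terms holomorphic in a cell. On an overlap cell, (B.3) then allows us to replace $G_jf_j$ by

$$zE_j\Big(\frac{\kappa+\alpha}{2\kappa}\hat\phi(\kappa-\kappa_j^0)\mathbf e_j+O(e^{-c\rho})\Big)\quad(j\in J\setminus\{1\}),\qquad zE_j\,O(e^{-c\rho})\quad(j\notin J). \tag{D.2}$$

Indeed, all other traces of $G_*f_j$, and the reflected term, involve a fixed positive distance from the support. For $j\in J\setminus\{1\}$, that distance exceeds $2\varepsilon$ when $\varepsilon$ is small.

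By (3.2), (3.3), and (5.2), $|Q_{\mathbf U}|$ is at most $C\rho^Ce^{\rho(\omega-n)}$. This bound improves by the following factors, with $L$ arbitrary:

- $e^{-c\rho}$ if some $j\in J$ has a core cell, since $a$ is bounded there and $\varepsilon<\omega_j$;
- $e^{-c\rho}$ if some $j\notin J$ has an overlap cell, by (D.2);
- $C_L\langle m_j'-m_j\rangle^{-L}$ for an overlap cell with $j\in J\setminus\{1\}$, by the decay of $\hat\phi$ in vertical strips;
- $C_L\langle k_j\rangle^{-L}$ for a core cell with $j\notin J$, by repeated use of (C.1).

Since $b$ is at least a fixed positive power of $\rho$, we make an error $o(\rho^{-1}e^{\rho(\omega-n)})$ by keeping only the labels whose overlap directions are exactly $J$ and for which

$$|m_j'-m_j|\le\sqrt b\quad(j\in J\setminus\{1\}),\qquad k_j\le\sqrt b\quad(j\notin J).$$

*The remaining labels have $m'=m$.* Put $\xi=m'-m$. The bound on $w_{\mathbf U}-w_0$ gives $\sum\xi_j=O(1)$, so $|\xi|\le C\sqrt b$. At a zero $w$ inside $\mathcal C$, Lemma 3.1 gives

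$$0=\sum_J(w+i\pi m_j')^2+O(b)=2\pi i\sum_J\kappa_j^0\xi_j+O(\rho^{1/2}).$$

The imaginary part forces the integer $\sum\xi_j$ to vanish. The real part then gives $\sum m_j\xi_j=O(b^d)$. This sum is a multiple of $b^{d+1}$, so it is zero. The $m_j$ are distinct powers of $b$ and $|\xi_j|<b/2$, whence $\xi=0$.

Conversely, consider any label with overlap directions $J$, indices $m$, and $k_j\le\sqrt b$. It has $w_{\mathbf U}=w_0+O(b/\rho)$, and its zeros satisfy $(w-w_0)(w-w_0+2\rho)=O(b)$. They all lie within $O(b/\rho)=o(\rho^{-1/2})$ of $w_0$, and so inside $\mathcal C$.

*The main term.* For these labels, enlarge $\mathcal C$ to $w=w_0+\beta$, $|\beta|=R+1$. By (4.3), $|\sum s_j|\ge\rho$ on the closed cells. Thus $\Delta_{\mathbf U}^{-1}Y_{\mathbf U}(0)=\Phi_{\mathbf U}[1/s]$. For $j\in J$, parametrize $\partial U_j$ by $\kappa_j=\kappa_j^0+\beta+\beta_j$, $|\beta_j|=\epsilon$. Then

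$$\sum s_j=2\sum_J\kappa_j^0(\beta+\beta_j)+O(b).$$

From (B.2) and the identity $(I+\theta\Pi)^{-1}=(I-\theta\Pi)/(1-\theta^2)$, we obtain

$$E_j(s_j)\mathbf e_j(x_j)\,ds_j=2z^{-1}e^{\kappa_j\omega_j}\Big(\frac1{1-e^{2\beta_j}}+O(1/\rho)\Big)d\beta_j .$$

For $j\notin J$, (C.1) bounds the integral over $\partial U_j$ absolutely by $C\langle k_j\rangle^{-4}$, once holomorphic terms are discarded. As $b\to\infty$, the quantity $\frac1{2\pi i}\oint_{\partial U_j}G_jf_j(x_j)\,ds_j$ tends to the corresponding core spectral projection of $f_j$ at $x_j$. These projections sum to $f_j(x_j)=1$.

We may therefore sum over the core cells by dominated convergence. Using (D.2) and taking residues, first at $\beta_j=0$ and then at $\beta=0$, we find

$$Q=\frac{(-1)^{|J|}+o(1)}{2^{|J|}|J|\rho}\exp\Big(-nw_0+\sum_J\kappa_j^0\omega_j\Big).$$

Consequently, some cluster satisfies

$$|\eta_{n,\Lambda}(x)|\ge c\rho^{1-d}e^{\rho(\omega-n)}. \tag{D.3}$$

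Suppose that $\sup_\Lambda|\eta_{n,\Lambda}(x)|$ were finite for every smooth $\eta_0$ supported in our fixed compact set. The Banach–Steinhaus theorem in this Fréchet space would bound it by $C\|\eta_0\|_{C^L}$ for some $L$. Since $d\varepsilon<\omega-n$, this contradicts (D.1) and (D.3) as $b\to\infty$. Hence the supremum is infinite for some $\eta_0$, and thus for its real or its imaginary part. ∎
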